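# CRITICAL-PATH PLANNING AND SCHEDULING: A PROOF BY LEVEL SETS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Kelley's theorem that an optimal project schedule stays optimal when it is shortened along a cheapest cut. Each activity has a bounded duration and a nondecreasing linear utility, and the data may be any real numbers. Two schedules are compared through the level sets of the difference of their event times. The resulting inequality proves the optimality of each step, the stopping rule, and the concavity of the project utility function. Its equality case proves that the number of steps is finite when the cheapest cuts are chosen maximal. This argument uses no duality theorem, no flow, and no submodularity. Kelley's labeling procedure is then verified separately, as one way of finding such cuts.

THE Critical-Path Method finds the best schedule of a project for every possible completion time. Kelley[7] and Fulkerson[4] showed independently in 1961 how to do this. One begins with all activities at their normal durations and repeatedly moves a set of events to earlier times, shortening some activities and lengthening others. The main theorem of reference 7 is that these local moves produce schedules that are globally optimal.

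The established proofs certify each schedule by a network flow. Kelley's rests on his theory of parametric programming,[8] the duality theorem, and a case analysis of a labeling procedure. The most economical proofs known to us are Fulkerson's and its textbook versions in references 2 and 9. They pass to a dual flow problem, augment the flow until a cut is saturated, and check that complementary slackness survives every change of the flow or of the schedule. Phillips and Dessouky[12] stated the method directly in terms of minimum cuts, and Hochbaum[6] has developed that form further. Luo, Jin, and Ye[11] report that they could not find a proof of optimality in reference 12.

The present proof needs no certificate. Take an optimal schedule and any shorter one, and for each number $r$ consider the events that have moved earlier by more than $r$. If this set separates the end of the project from its beginning, moving it costs at least as much as moving a cheapest cut. If it does not, moving it gains nothing, because the first schedule is optimal. Integration over $r$ gives the theorem.

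The decomposition of a vector into level sets is an old device. It underlies the Lovász extension[10] and the optimality criteria for node potentials in references 5 and 13. Monotone slopes and termination through an extremal choice of cut appear in Hassin's algorithm for minimum-cost flow.[5] Fujishige, Murota, and Shioura[3] extend these properties to polyhedral L-concave functions. The closest statement we know for projects is Lemma 2.2 of reference 11. It is the outer inequality of (6) below for integer data and the normal schedule, where no activity can be lengthened, and it is proved by extracting and uncrossing a sequence of cuts. The contribution here is only the proof: one level-set inequality, valid at every optimal schedule, takes the place of both the flow certificate and the uncrossing.

No outside result is assumed. Theorems 1 and 3 below contain Kelley's main theorem and his description of the utility function (his Theorems 1–4 and 6). Theorems 4 and 5 cover his statements about the labeling procedure (his Theorems 7–12) by the usual Ford-Fulkerson reasoning. The earlier theorems do not depend on these two.

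## FORMULATION OF THE PROBLEM

A *project* has *events* $0,1,\dots,n$, where $n\ge1$, and a set $P$ of *activities* $(i,j)$ with $i<j$. Every event lies on a directed path from $0$ to $n$. Each activity carries real numbers $0\le d_{ij}\le D_{ij}$, $a_{ij}\ge0$, and $b_{ij}$.

A *schedule* $\{y,t\}$ gives a duration $y_{ij}$ to each activity and a time $t_i$ to each event. It is *feasible* if $t_0=0$ and

$$y_{ij}\le t_j-t_i,\qquad d_{ij}\le y_{ij}\le D_{ij},\qquad (i,j)\in P. \tag{1}$$

Its *duration* is $t_n$ and its *utility* is $\sum(a_{ij}y_{ij}+b_{ij})$. A feasible schedule of duration $\lambda$ is *optimal* if no other of that duration has greater utility. Its utility is then written $U(\lambda)$.

An activity is *tight* if $y_{ij}=t_j-t_i$, and *slack* otherwise. In an optimal schedule,

$$\text{every slack activity has } a_{ij}=0 \text{ or } y_{ij}=D_{ij}, \tag{2}$$

since otherwise it could be lengthened with profit.

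## THE PRIMAL-DUAL ALGORITHM

Fix an optimal schedule $\{y,t\}$ of duration $\lambda$. A *direction* is a pair of vectors $(\sigma,\delta)$ such that $\sigma_{ij}=0$ on slack activities, while on tight activities

$$\sigma_{ij}\ge\delta_j-\delta_i,\qquad \sigma_{ij}\ge0\ \text{ if } y_{ij}=D_{ij},\qquad \sigma_{ij}\le0\ \text{ if } y_{ij}=d_{ij}. \tag{3}$$

Its *cost* is $\sum a_{ij}\sigma_{ij}$. Kelley's *restricted dual problem* asks for a direction of least cost with $\delta_0=0$ and $\delta_n=1$. We keep his name for it, although duality plays no part here.

A *step* of length $\theta\ge0$ in a direction produces the schedule

$$y'_{ij}=y_{ij}-\theta\sigma_{ij},\qquad t'_i=t_i-\theta(\delta_i-\delta_0),$$

and lowers the utility by $\theta$ times the cost. By the definition of a direction, a step cannot violate an inequality of (1) that held with equality. The new schedule is therefore feasible up to some largest length $\theta_0>0$, possibly infinite. This is Kelley's $\min[\alpha,\beta,\gamma]$. When $\delta_0=0$ and $\delta_n=1$ the new duration is $\lambda-\theta$, so $\theta_0\le\lambda$.

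We now single out the directions that move one set of events. Put $h_{ij}=g_{ij}=0$ on slack activities, and on tight activities put

$$h_{ij}=\begin{cases}a_{ij},& y_{ij}>d_{ij}\\ \infty,& y_{ij}=d_{ij},\end{cases}\qquad g_{ij}=\begin{cases}a_{ij},& y_{ij}<D_{ij}\\ 0,& y_{ij}=D_{ij}.\end{cases} \tag{4}$$

These are the rates at which utility is lost when $t_j-t_i$ shrinks and gained when it grows. An activity $(i,j)$ *enters* a set $J$ of events if $i\notin J$ and $j\in J$. It *leaves* $J$ if $i\in J$ and $j\notin J$. Let

$$c(J)=\sum_{(i,j)\text{ enters }J}h_{ij}\;-\sum_{(i,j)\text{ leaves }J}g_{ij}. \tag{5}$$

If $c(J)<\infty$, define the *direction of* $J$ by taking $\delta$ to be the indicator vector $\mathbf 1_J$ and

$$\sigma_{ij}=\begin{cases}1,&(i,j)\text{ is tight and enters }J,\\ -1,&(i,j)\text{ is tight, leaves }J,\text{ and has }y_{ij}<D_{ij},\\ 0,&\text{otherwise.}\end{cases}$$

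Because $c(J)$ is finite, every tight entering activity has $y_{ij}>d_{ij}$. Hence (3) holds, and the cost of this direction is $c(J)$.

A *cut* is a set of events that contains $n$ but not $0$. Let $\kappa$ be the least value of $c$ on cuts. A cut is *cheapest* if $c(J)=\kappa<\infty$. A cheapest cut is *maximal* if no other cheapest cut contains it.

THEOREM 1: *Let $\{y,t\}$ be any optimal schedule, of duration $\lambda$.*

*(a) If $\kappa=\infty$, the restricted dual problem is inconsistent and no feasible schedule has duration less than $\lambda$.*

*(b) If $\kappa<\infty$, the restricted dual problem has minimum $\kappa$, attained by the direction of any cheapest cut. For every minimizing direction, whether or not it comes from a cut, and every $0\le\theta\le\theta_0$, the schedule $\{y',t'\}$ is optimal of duration $\lambda-\theta$. Thus $U(\lambda-\theta)=U(\lambda)-\kappa\theta$.*

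*(c) Let steps of length $\theta_0$ be taken repeatedly, each in the direction of a maximal cheapest cut of the current schedule. Then $\kappa$ never decreases, and case (a) is reached after finitely many steps.*

The process in (c) will be called *the algorithm*. Theorem 4 shows that its cuts are exactly the ones Kelley's labeling procedure selects.

## A LEVEL-SET INEQUALITY

All three parts of Theorem 1 come from the following comparison.

THEOREM 2: *Let $\{y,t\}$ be optimal of duration $\lambda$, and let $\{y^*,t^*\}$ be feasible of duration $\lambda-\theta$, where $\theta>0$. Put $J_r=\{i\mid t_i-t_i^*>r\}$. Then $J_r$ is a cut for $0\le r<\theta$, and*

$$\sum_{(i,j)\in P}a_{ij}(y_{ij}-y^*_{ij})\;\ge\;\int_0^\theta c(J_r)\,dr\;\ge\;\kappa\theta, \tag{6}$$

*where $c$ and $\kappa$ belong to $\{y,t\}$.*

*Proof.* Let $x=t-t^*$. Since $x_0=0$ and $x_n=\theta$, the set $J_r$ is a cut for $0\le r<\theta$. This gives the second inequality.

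For every other $r$, the set $J_r$ contains both or neither of $0$ and $n$. Then $c(J_r)\ge0$, for otherwise a short step in the direction of $J_r$ would raise the utility without changing the duration. It is therefore enough to prove the first inequality with the integral taken over the whole line. (The integrand is a step function that vanishes for large $|r|$.)

We do this one activity at a time, dropping subscripts. Let $s=y-y^*$ and $\Delta=x_j-x_i$. The activity enters $J_r$ for $x_i\le r<x_j$ and leaves it for $x_j\le r<x_i$. So it contributes $h\Delta$ to the integral if $\Delta>0$, and $g\Delta$ if $\Delta\le0$. We must show that this contribution is at most $as$.

A slack activity contributes $0$, and $as\ge0$ by (2). A tight activity has $s\ge\Delta$ by (1). If $\Delta>0$, then $y>y^*\ge d$, so it contributes $a\Delta\le as$. If $\Delta\le0$, it again contributes $a\Delta$, unless $y=D$, in which case it contributes $0\le as$. ∎

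*Proof of Theorem 1.* (a) and (b). By (6), shortening the schedule by $\theta>0$ in any feasible way loses at least $\kappa\theta$ in utility. If $\kappa=\infty$, there is thus no shorter schedule, and so no direction with $\delta_0=0$, $\delta_n=1$. If $\kappa<\infty$, every such direction costs at least $\kappa$, and that of a cheapest cut costs exactly $\kappa$. A step in any direction of cost $\kappa$ loses exactly $\kappa\theta$, so its result is optimal.

(c) Consider two consecutive steps, with cuts $J,J'$, costs $\kappa,\kappa'$, and lengths $\theta,\theta'$. Apply Theorem 2 to the schedules before the first step and after the second. Their event times differ by $\theta\mathbf 1_J+\theta'\mathbf 1_{J'}$, and

$$\kappa\theta+\kappa'\theta'\;\ge\;\int_0^{\theta+\theta'}c(J_r)\,dr\;\ge\;\kappa(\theta+\theta').$$

Hence $\kappa'\ge\kappa$. If $\kappa'=\kappa$, every cut under the integral is cheapest for the first schedule. For small $r$ that cut is $J\cup J'$, so $J'\subseteq J$ by the maximality of $J$.

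A finite $\kappa$ is a sum of the $a_{ij}$ with coefficients $0,\pm1$, so it has only finitely many possible values. In an infinite run, therefore, $\kappa$ would eventually be constant, and after that so would $J$. But a step ends only when an entering activity becomes tight, an entering activity reaches $d_{ij}$, or a leaving activity reaches $D_{ij}$. While $J$ is fixed, tight entering activities stay tight and each duration moves one way only. Each of these things then happens at most once per activity, and the run is finite. ∎

## PROPERTIES OF THE PROJECT UTILITY FUNCTION

Let $m$ and $M$ be the lengths of a longest path from $0$ to $n$ when the activities have lengths $d_{ij}$ and $D_{ij}$, respectively. In the *normal schedule*, $y=D$ and $t_j$ is the length of a longest path from $0$ to $j$ under these durations.

THEOREM 3: *Started from the normal schedule, the algorithm passes through an optimal schedule of every duration in $[m,M]$ in finitely many steps. The function $U$ is defined exactly on $[m,\infty)$ and equals $\sum(a_{ij}D_{ij}+b_{ij})$ on $[M,\infty)$. It is bounded, continuous, piecewise linear, nondecreasing, and concave.*

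*Proof.* The normal schedule gives every activity its greatest utility, and it stays feasible if $t_n$ is increased. This settles $\lambda\ge M$.

Summing (1) along paths shows that every feasible duration is at least $m$. The longest-path times for $y=d$ attain $m$. By Theorem 1, the algorithm therefore stops at $m$, having divided $[m,M]$ into finitely many closed intervals on each of which $U$ is linear with slope $\kappa$. The first slope is nonnegative, since $g=0$ for the normal schedule, and the slopes do not decrease as $\lambda$ falls. The listed properties follow. ∎

REMARK 1: In a step along a cut, the gap in each inequality of (1) changes at rate $0$ or $\pm1$. So if all $d_{ij}$ and $D_{ij}$ are integers, induction from the normal schedule shows that every $\theta_0$, and every schedule at the end of a step, is integral.

## A NETWORK FLOW ALGORITHM

The preceding results hold however the cuts are found. We now describe Kelley's way of finding them.

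A *flow* for an optimal schedule is a real vector $u$ with $g_{ij}\le u_{ij}\le h_{ij}$ whose inflow equals its outflow at every event other than $0$ and $n$. These are constraints (7) and (8) of reference 7. The *value* $v$ of the flow is its inflow at $n$. For the normal schedule, $u=0$ is a flow.

Each activity $(i,j)$ provides a *passage* from $i$ to $j$ with *room* $h_{ij}-u_{ij}$, and one from $j$ to $i$ with room $u_{ij}-g_{ij}$. A passage with positive room is *open*. In these terms Kelley's rules are as follows.

*Part I.* Label every event that can be reached from $0$ by open passages, recording how it was first reached. If $n$ is not labeled, stop.

*Part II.* Otherwise let $\varepsilon$ be the least room on the recorded path from $0$ to $n$. If $\varepsilon=\infty$, stop. If not, add $\varepsilon$ to $u$ on the activities traversed forward, subtract it on those traversed backward, erase the labels, and return to Part I.

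Part II respects the bounds and the balance at each intermediate event. It therefore produces a flow of value $v+\varepsilon$.

## PROPERTIES OF THE FLOW ALGORITHM

THEOREM 4: *If the procedure stops in Part II, then $\kappa=\infty$. If it stops in Part I, then $u$ has maximum value, $v=\kappa$, and the unlabeled events form a cheapest cut $J$ that contains every cheapest cut. In this case $u$ is still a flow after a step of length at most $\theta_0$ in the direction of $J$.*

*Proof.* A path of infinite room consists of forward passages with $h_{ij}=\infty$. It enters every cut, so $\kappa=\infty$.

For any flow and any cut $K$, summing the net inflows over $K$ gives

$$c(K)-v=\sum_{(i,j)\text{ enters }K}(h_{ij}-u_{ij})+\sum_{(i,j)\text{ leaves }K}(u_{ij}-g_{ij}). \tag{7}$$

Thus $v\le c(K)$, with equality exactly when no open passage leads into $K$. At a stop in Part I, equality holds for $J$, so $v=c(J)=\kappa$ and $v$ is maximum. Equality then holds for every cheapest cut $K$. No label can reach such a cut, and so $K\subseteq J$.

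A step can alter $g_{ij}$ or $h_{ij}$ only on activities that enter or leave $J$. On these, $u_{ij}$ equals $h_{ij}$ or $g_{ij}$, respectively. If $\sigma_{ij}\ne0$, then $u_{ij}=a_{ij}$ and the activity stays tight, so $u_{ij}$ lies between the new bounds. If $\sigma_{ij}=0$, then $u_{ij}=0$, and by (2) either $a_{ij}=0$ or the duration is and remains $D_{ij}$. The new lower bound is then $0$. ∎

By Theorem 1(b), the direction of $J$ solves the restricted dual problem. It is the direction written down in Kelley's Theorem 9.

THEOREM 5: *Start from the normal schedule with $u=0$, and carry the flow from each step to the next. At every duration $\lambda>m$, the labeling procedure stops in Part I after finitely many augmentations, provided that the $a_{ij}$ are rational or that labels are assigned breadth first.*

*Proof.* Here $\kappa<\infty$ by Theorem 1(a), so there is no stop in Part II, and $v\le\kappa$ by (7). If the $a_{ij}$ have a common denominator $N$, all $u_{ij}$ remain multiples of $1/N$, and each augmentation adds at least $1/N$ to $v$.

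For breadth-first labeling the argument is that of Edmonds and Karp.[1] An augmentation opens only reverses of passages on a shortest path, so distances from $0$ along open passages never decrease. Each augmentation closes some passage, and that passage cannot be used again until its reverse has been used. By its next use, the distance to its initial event has therefore grown by at least $2$. Finite distances are at most $n$, so each passage is closed only finitely often. ∎

REMARK 2: Reference 7 places no restriction on the order of labeling and does not prove that the augmentations end. With irrational capacities and an arbitrary order, augmenting-path methods can run forever.[2] The proviso in Theorem 5 concerns only this subroutine. Theorems 1–4 do not need it.

## A NONLINEAR EXTENSION

Let the utility of each activity be a nondecreasing concave function $F$ on $[d,D]$ with finitely many linear pieces. Kelley treats this case by replacing the activity with a chain of linear ones. The present argument applies without that reduction.

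In (4), replace $a$ by the left derivative of $F$ at $y$ in the definition of $h$, and by the right derivative in the definition of $g$. End a step also when a changing duration reaches a corner of $F$. A step in the direction of $J$ then still loses $\theta c(J)$.

In the proof of Theorem 2, replace $as$ by $L=F(y)-F(y^*)$. If $y=D$ or the activity is slack, then $y$ maximizes $F$, so $L\ge0$. For a tight activity, concavity gives $L\ge hs\ge h\Delta$ when $y>d$, and $L\ge gs\ge g\Delta$ when $y<D$. So (6) holds with the total loss of utility on the left.

It follows as before that steps along cheapest cuts are optimal, and that $\kappa=\infty$ excludes any shorter schedule. With maximal cheapest cuts the run is again finite, since there are finitely many slopes and each corner is reached at most once while $J$ is fixed.

## REFERENCES

1. J. EDMONDS AND R. M. KARP, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *J. ACM* **19**, 248–264 (1972).
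2. L. R. FORD, JR., AND D. R. FULKERSON, *Flows in Networks*, Princeton University Press, 1962.
3. S. FUJISHIGE, K. MUROTA, AND A. SHIOURA, "Monotonicity in Steepest Ascent Algorithms for Polyhedral L-Concave Functions," *J. Opns. Res. Soc. Japan* **58**, 184–208 (2015).
4. D. R. FULKERSON, "A Network Flow Computation for Project Cost Curves," *Management Sci.* **7**, 167–178 (1961).
5. R. HASSIN, "The Minimum Cost Flow Problem: A Unifying Approach to Dual Algorithms and a New Tree-Search Algorithm," *Math. Programming* **25**, 228–239 (1983).
6. D. S. HOCHBAUM, "Min Cost Flow on Unit Capacity Networks and Convex Cost K-Flow Are as Easy as the Assignment Problem with All-Min-Cuts Algorithm," arXiv:1610.04012 (2016).
7. J. E. KELLEY, JR., "Critical-Path Planning and Scheduling: Mathematical Basis," *Opns. Res.* **9**, 296–320 (1961).
8. ———, "Parametric Programming and the Primal-Dual Algorithm," *Opns. Res.* **7**, 327–334 (1959).
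9. E. L. LAWLER, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston, 1976.
10. L. LOVÁSZ, "Submodular Functions and Convexity," *Mathematical Programming: The State of the Art*, 235–257, Springer, 1983.
11. R. LUO, K. JIN, AND Z. YE, "Simple k-Crashing Plan with a Good Approximation Ratio," arXiv:2404.10514 (2024).
12. S. PHILLIPS, JR., AND M. I. DESSOUKY, "Solving the Project Time/Cost Tradeoff Problem Using the Minimal Cut Concept," *Management Sci.* **24**, 393–400 (1977).
13. R. T. ROCKAFELLAR, *Network Flows and Monotropic Optimization*, Wiley, 1984.
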